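\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ph}{\boldsymbol{\phi}}
\newcommand{\tht}{\boldsymbol{\theta}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\Unif}{Unif}

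\title{Rate-Optimal Queue Length Regret for Contextual Queueing Bandits without Policy Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual queueing bandit, a scheduler serves jobs whose departure probabilities depend on their contexts through an unknown parameter.
Bae and Lee proved that their algorithm CQB-$\eta$-2 has queue length regret $\widetilde{\cO}(T^{-1/2})$, by interpolating between the learner and the oracle with $T$ policy-switching queues.
We give a short proof that compares the two queues directly.
On every sample path, the learner's excess queue length is at most the number of departures it has missed since its queue was last empty, where a miss is judged against the best job-server pair in the learner's own queue.
Three standard concentration inequalities then show that the queue was empty recently and that recent misses are rare.
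The algorithm, the assumptions, and the range of horizons are unchanged, and the bound improves: only one of its four original terms remains.
\end{abstract}

\section{Introduction}

A scheduler that does not know its service rates has to estimate them from the jobs it serves, and its mistakes leave other jobs waiting.
Queueing bandits \citep{krishnasamy2021} measure this cost by the queue length regret, the expected number of extra jobs present at time $T$ relative to an oracle that knows the rates.
When all jobs are alike, the regret has a simple explanation: errors accumulate during a busy period and are forgotten once the learner's queue empties.

In contextual queueing bandits \citep{bkl2026}, each job carries a context that determines its service rates.
The learner and the oracle may then complete jobs in different orders and come to hold different jobs, which \citet{bkl2026} call queue state misalignment.
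They handle it with policy-switching queues and obtain regret $\widetilde{\cO}(T^{-1/4})$.
With the same device, \citet{bl2026a} show that the three-phase algorithm CQB-$\eta$-2 has regret $\widetilde{\cO}(T^{-1/2})$.
The later anytime result of \citet{bl2026b} also goes through policy switching.

We show that the busy-period explanation survives misalignment, and we use it to reprove the main theorem of \citet{bl2026a}, the upper bound for CQB-$\eta$-2.
Their $\Omega(T^{-1/2})$ lower bound is a separate result that we do not revisit.
The paper makes three contributions.
\begin{itemize}
\item We prove a deterministic comparison between the queue of an arbitrary policy and that of the oracle (Lemma~\ref{lem:path}). Its proof is a one-step induction with two cases, and it takes the place of the whole policy-switching framework.
\item We derive the regret bound from this comparison. The only outside results are Hoeffding's inequality, the matrix Chernoff bound, and the self-normalized martingale bound. None of them concerns queues.
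\item The shorter argument gives a sharper theorem. The regret is $\cO(\eps^{-2}\log T)$ times the final estimation error, where $\eps$ is the traffic slackness. The original multiplier also grows with the dimension and the other statistical parameters.
\end{itemize}

\section{Preliminaries}

The setting is that of \citet{bl2026a}.

\subsection{Model}

There is one queue and there are $K$ servers.
At the start of round $t$, the contexts of the waiting jobs form a multiset $\cX_t$ of elements of a context space $\cX$.
We write $Q(t)=|\cX_t|$, and $Q(1)=0$.
If $Q(t)>0$, the learner picks $(x_t,a_t)\in\cX_t\times[K]$, and that job departs with probability $p_t=p(x_t,a_t)$, where
\[
p(x,a)=\mu(\langle\ph(x,a),\tht^*\rangle),\qquad \mu(z)=1/(1+e^{-z}).
\]
The features $\ph(x,a)\in\R^d$ are known and $\tht^*$ is unknown.
Let $D(t)$ be the departure indicator and let $\ph_t=\ph(x_t,a_t)$.
A round with $Q(t)=0$ yields no departure and no data, so we set $p_t=D(t)=0$ and $\ph_t=\mathbf 0$.
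After service, a job with context $x^{(t)}$ arrives if $A(t)=1$, where $A(t)\sim\Bern(\lambda)$ and $A(0)=0$.
Thus $Q(t+1)=Q(t)+A(t)-D(t)$.

\subsection{Oracle policy and queue length regret}

Call $\max_{a\in[K]}p(x,a)$ the \emph{rate} of a job with context $x$.
The oracle also starts empty, and it always serves a job of largest rate in its own queue on a best server, with any rule for ties.
If $Q^*(t)$ is its queue length, the regret is $R_T=\E[Q(T)-Q^*(T)]$.

Let $m_t$ and $m_t^*$ be the largest rates in the learner's and the oracle's queues in round $t$, with value zero for an empty queue.
The learner's \emph{departure-rate gap} is $g_t=m_t-p_t\in[0,1]$.

\subsection{Coupling and missed departures}

Since $R_T$ depends only on the two marginal laws, we may couple the queues.
They receive the same arrivals and share independent variables $U_t\sim\Unif(0,1)$.
The learner has a departure when $U_t\le p_t$, and the oracle has one when $U_t\le m_t^*$.
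A \emph{missed departure} is indicated by
\[
M(t)=\ind{p_t<U_t\le m_t}.
\]
In words, the learner's attempt failed although the best pair in its own queue would have succeeded.
Because $U_t$ is independent of $(p_t,m_t)$, we have $\E[M(t)]=\E[g_t]$.

\subsection{Assumptions}

\begin{assumption}\label{ass:first}
All features satisfy $\norm{\ph(x,a)}_2\le1$, and $\tht^*$ lies in $\Theta=\{\tht:\norm{\tht}_2\le S\}$ for a known $S$.
\end{assumption}

\begin{assumption}\label{ass:kappa}
We have $\dot\mu(\langle\ph(x,a),\tht\rangle)\ge1/\kappa$ on $\cX\times[K]\times\Theta$.
\end{assumption}

\begin{assumption}\label{ass:iid}
The contexts $x^{(t)}$ are i.i.d., and $\E\big[\frac1K\sum_{a}\ph(x^{(t)},a)\ph(x^{(t)},a)\tp\big]\succeq\sigma_0^2\I$ for some $\sigma_0>0$.
\end{assumption}

\begin{assumption}\label{ass:slack}
For some $\eps>0$, every context has rate at least $\lambda+\eps$.
\end{assumption}

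These conditions force $\sigma_0\le1$ and $\lambda+\eps\le1$. They also force $\kappa\ge4$, because $\dot\mu\le1/4$.

\section{Queue length regret via missed departures}

\subsection{Motivation and comparison with previous works}

\citet{bl2026a} write $R_T$ as a telescoping sum over queues that follow the learner until some round and the oracle afterwards.
Coupling lemmas from \citet{bkl2026} and \citet{bsl2026} relate consecutive queues, and each summand is bounded in terms of a gap and the probability that one extra job persists until $T$.
Controlling that probability takes an exponential Lyapunov recursion for the learner's queue, followed by a stopped supermartingale for the switched queue.

These steps can be dropped because misalignment favors the learner.
The oracle always removes its easiest job, so the jobs it keeps are the hard ones.
A learner that matches the oracle's departures, in whatever order, is left with jobs that are at least as easy.
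To quantify this, let $N_t(u)$ and $N_t^*(u)$ count the jobs of rate at most $u$ in the learner's and the oracle's queues, and put
\begin{equation}\label{eq:potential}
\Phi_t=\max_{u\in[0,1]}\big(N_t(u)-N_t^*(u)\big).
\end{equation}
This potential lies between $Q(t)-Q^*(t)$ and $Q(t)$, and it turns out to increase only at a missed departure.
Once this is known, the rest of the proof concerns the learner's queue alone.

\subsection{The algorithm and the main theorem}

We recall CQB-$\eta$-2 from \citet{bl2026a}.
Fix $\lambda_0>0$ and $\delta=T^{-4}$.
Let $\widehat\tht_t$ minimize over $\Theta$ the loss
\[
\cL_t(\tht)=\frac{\lambda_0}{2}\norm{\tht}_2^2-\sum_{i=1}^t\Big[D(i)\log\mu(\langle\ph_i,\tht\rangle)+(1-D(i))\log\big(1-\mu(\langle\ph_i,\tht\rangle)\big)\Big].
\]
Set $\V_t=\lambda_0\I+\sum_{i\le t}\ph_i\ph_i\tp$ and
\begin{align*}
\beta_t&=\kappa\sqrt{\tfrac d2\log\big(1+\tfrac{t}{\kappa\lambda_0d}\big)+\tfrac12\log\tfrac1\delta}+S\sqrt{\kappa\lambda_0},\\
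\mathrm{UCB}_t(x,a)&=\mu(\langle\ph(x,a),\widehat\tht_{t-1}\rangle)+\beta_{t-1}\norm{\ph(x,a)}_{\V_{t-1}^{-1}}.
\end{align*}
The three phases are separated by the thresholds
\begin{align*}
\tau_1&=\frac2\lambda\Bigg[\bigg(\frac{c_1\sqrt d+c_2\sqrt{\log(1/\delta)}}{\sigma_0^2}\bigg)^2+\frac{128\beta_T^2}{\eps^2\sigma_0^2}\Bigg]+\frac{8\log(1/\delta)}{\lambda},\\
\tau_2&=T-\frac{4\tau_1}{\eps}-\frac{128\log T}{\eps^2}-1,
\end{align*}
which need not be integers.
The original analysis takes $c_1,c_2$ sufficiently large; any $c_1,c_2\ge3$ will do here.
The exploration probability is $\eta_t=1$ for $t\le\tau_1$, $\eta_t=\eps/4$ for $\tau_1<t\le\tau_2$, and $\eta_t=0$ for $t>\tau_2$.

In round $t$, the algorithm draws $E_t\sim\Bern(\eta_t)$ and $J_t\sim\Unif([K])$, and acts as follows.
\begin{itemize}
\item If $A(t-1)=E_t=1$, it explores by serving the new job $x^{(t-1)}$ on server $J_t$.
\item Otherwise, if $Q(t)>0$, it serves a maximizer of $\mathrm{UCB}_t$ over $\cX_t\times[K]$.
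\end{itemize}
The variables $A(t),x^{(t)},U_t,E_t,J_t$, for $t\ge1$, are mutually independent.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:first}--\ref{ass:slack}, whenever $\tau_2-\tau_1\ge T/2$, the regret of CQB-$\eta$-2 satisfies
\[
R_T\le\ell\Delta+2T^{-2},
\qquad\text{where}\quad
\ell=\bigg\lceil\frac{128\log T}{\eps^2}\bigg\rceil,\quad
\Delta=\frac{8\beta_T}{\sigma_0\sqrt{\lambda\eps T}}.
\]
In particular, with $S$ and $\lambda_0$ treated as constants,
\begin{equation}\label{eq:rate}
R_T=\cO\bigg(\frac{\log T}{\eps^2}\cdot\frac{\kappa\sqrt{d\log T}}{\sqrt{\lambda\eps}\,\sigma_0\sqrt T}\bigg).
\end{equation}
\end{theorem}

Under the same hypotheses and the same convention on constants, the theorem of \citet{bl2026a} is \eqref{eq:rate} with its first factor replaced by the larger quantity
\[
\frac{d+\log T}{\lambda\eps\sigma_0^4}+\frac{\kappa^2d\log T}{\lambda\eps^3\sigma_0^2}+\frac{\log T}{\lambda\eps}+\frac{\log T}{\eps^2}.
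\]
Theorem~\ref{thm:main} therefore implies it.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We use three lemmas, all proved in Appendix~\ref{app:proofs}.
The first comes from the potential \eqref{eq:potential} and holds for every policy on every sample path.

\begin{lemma}\label{lem:path}
If $s\le T$ and $Q(s)=0$, then $Q(T)-Q^*(T)\le\sum_{t=s}^{T-1}M(t)$.
\end{lemma}

The other two assume the hypotheses of the theorem.
Together with the definitions of $\tau_1$ and $\tau_2$, these hypotheses give
\begin{equation}\label{eq:order}
6\le\tau_1<\tau_2<T-\ell,\qquad \tau_1\le\frac\eps4\,(T-\tau_2-1).
\end{equation}
The second lemma records the accuracy reached at the end of each exploration phase.

\begin{lemma}\label{lem:gap}
There is an event $\cG$ with $\P(\cG^c)\le3\delta$ on which, for all $t\le T$,
\[
g_t\le\eps/4\quad\text{if $t>\tau_1$ and $E_t=0$},
\qquad\qquad
g_t\le\Delta\quad\text{if $t>\tau_2$}.
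\]
\end{lemma}

The first of these two estimates is enough to make the queue empty shortly before the horizon.

\begin{lemma}\label{lem:empty}
The event $\mathcal B=\{Q(t)>0\text{ for all }T-\ell\le t\le T\}$ has probability at most $(T+3)\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Outside $\mathcal B$, Lemma~\ref{lem:path} applies with some $s\ge T-\ell$. On $\mathcal B$, we use $Q(T)\le T$. Hence
\[
Q(T)-Q^*(T)\le\sum_{t=T-\ell}^{T-1}M(t)+T\,\ind{\mathcal B}.
\]
Every round in the sum comes after $\tau_2$, so $\E[M(t)]=\E[g_t]\le\Delta+3\delta$ by Lemma~\ref{lem:gap}.
With Lemma~\ref{lem:empty}, this gives
\[
R_T\le\ell\Delta+3\ell\delta+T(T+3)\delta\le\ell\Delta+2T^{-2}.
\]
Finally, \eqref{eq:rate} follows from $\beta_T=\cO(\kappa\sqrt{d\log T})$ and $2T^{-2}\le\Delta$.
\end{proof}

\section{Conclusion}

Against the greedy oracle, a learner pays only for the departures it misses in its current busy period, even when the two queues hold different jobs.
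For CQB-$\eta$-2, this reduces the regret bound to the product of a busy-period length and an estimation error.
Lemma~\ref{lem:path} uses neither the logistic model nor the slackness condition, so it is also available for other algorithms and service models.

\appendix

\section{Related work}

\paragraph{Queueing and contextual queueing bandits.}
The plan of charging regret to the errors in the current busy period, and then showing that this period is short, is due to \citet{krishnasamy2021}, who treat queues of identical jobs.
\citet{krishnasamy2018} use busy cycles to analyze the learning of a priority order among finitely many job classes.
The shared-uniform coupling and the event that we call a missed departure appear in \citet{bkl2026}, where they compare consecutive policy-switching queues.
The algorithm and the two accuracy levels of Lemma~\ref{lem:gap} belong to \citet{bl2026a}; we only streamline the derivation of the latter.
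\citet{bl2026b} analyze a different algorithm under weaker assumptions.
They also show that the queue has emptied recently, and their leading term also comes from the last $\cO(\eps^{-2}\log T)$ rounds, but they reach the regret through the policy-switching decomposition.
Lemma~\ref{lem:path} is the step that we have not seen in earlier work.

\paragraph{Sample-path comparisons.}
The oracle is the $c\mu$ rule with equal holding costs \citep{bvw1985}.
Comparing two schedules at all thresholds at once, by forward induction, is a classical way to prove that a priority rule is optimal; see \citet{smith1978} and the survey of \citet{lnt1995}.
The potential \eqref{eq:potential} is in that tradition, although here it bounds how far a policy can fall behind the priority rule.
The proof of Lemma~\ref{lem:empty} compares the learner with a slightly slower server, a familiar device used for example by \citet{flw2023}.

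\paragraph{Logistic bandits.}
Lemma~\ref{lem:conf} is the usual confidence bound for generalized linear bandits \citep{filippi2010,faury2020}.
\citet{bl2026a} quote it from earlier work. We include the standard argument so that their exact radius $\beta_t$ can be checked.

\section{Deferred proofs for Section~\ref{sec:proof}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:path}}

Taking $u=1$ in \eqref{eq:potential} gives $Q(t)-Q^*(t)\le\Phi_t$, and $Q(s)=0$ gives $\Phi_s\le0$.
It therefore suffices to prove $\Phi_{t+1}\le\Phi_t+M(t)$.

Fix $u$.
An arrival adds the same amount to both counts, and a departure from the learner's queue cannot raise its count.
So $N_{t+1}(u)-N^*_{t+1}(u)\le\Phi_t$ unless the oracle completes a job of rate at most $u$, that is, unless $U_t\le m_t^*\le u$.
In that case $N_t^*(u)=Q^*(t)$, since $m_t^*$ is the oracle's largest rate. Hence
\begin{equation}\label{eq:step}
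N_{t+1}(u)-N_{t+1}^*(u)\le\big(Q(t)-D(t)\big)-\big(Q^*(t)-1\big).
\end{equation}
If $U_t\le m_t$, then $1-D(t)=M(t)$, and the right side of \eqref{eq:step} equals $Q(t)-Q^*(t)+M(t)\le\Phi_t+M(t)$.
If $U_t>m_t$, then $m_t<m_t^*$.
This gives $N_t(m_t)=Q(t)$ and $N_t^*(m_t)\le Q^*(t)-1$, so the right side of \eqref{eq:step} is at most $N_t(m_t)-N_t^*(m_t)\le\Phi_t$. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

On the event of Lemma~\ref{lem:conf}, a round that uses the UCB rule satisfies
\[
m_t\le\mathrm{UCB}_t(x_t,a_t)\le p_t+2\beta_{t-1}\norm{\ph_t}_{\V_{t-1}^{-1}}.
\]
Empty rounds have $g_t=0$. Thus, on this event,
\begin{equation}\label{eq:ucb}
g_t\le2\beta_T\big/\sqrt{\lambda_{\min}(\V_{t-1})}\qquad\text{for all $t\le T$ with $E_t=0$}.
\end{equation}

For $i\ge2$, let $\Y_i=A(i-1)E_i\,\ph(x^{(i-1)},J_i)\ph(x^{(i-1)},J_i)\tp$ be the contribution of exploration in round $i$ to the design matrix.
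These matrices are independent and satisfy $\mathbf 0\preceq\Y_i\preceq\I$.
Assumption~\ref{ass:iid} gives $\E[\Y_i]\succeq\lambda\eta_i\sigma_0^2\I$.
For $j\in\{1,2\}$, put $\mathbf S_j=\sum_{2\le i\le\tau_j}\Y_i$, so that $\V_{t-1}\succeq\mathbf S_j$ whenever $t>\tau_j$.
The sum $\mathbf S_1$ has at least $\tau_1-2\ge\tau_1/2$ terms, each with $\eta_i=1$.
The sum $\mathbf S_2$ has at least $\tau_2-2\ge T/2$ terms, each with $\eta_i\ge\eps/4$.
Therefore $\E[\mathbf S_j]\succeq v_j\I$, where
\[
v_1=\lambda\sigma_0^2\tau_1/2,\qquad v_2=\lambda\eps\sigma_0^2T/8.
\]
By \eqref{eq:order} and the definition of $\tau_1$, with $\sigma_0\le1$ and $c_1,c_2\ge3$,
\[
v_2\ge v_1\ge8\big(d+\log(1/\delta)\big)+128\beta_T^2/\eps^2.
\]
By Lemma~\ref{lem:chernoff}, each of the two inequalities $\lambda_{\min}(\mathbf S_j)\ge v_j/2$ fails with probability at most $de^{-v_j/8}\le\delta$.

Let $\cG$ be the event that both inequalities and \eqref{eq:ucb} hold, so $\P(\cG^c)\le3\delta$.
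On $\cG$, we have $g_t\le2\beta_T\sqrt{2/v_j}$ whenever $\tau_j<t\le T$ and $E_t=0$.
For $j=1$ this bound is at most $\eps/4$.
For $j=2$ it equals $\Delta$, and $E_t=0$ holds automatically. \qed

\subsection{Proof of Lemma~\ref{lem:empty}}

For $t>\tau_1$, define $B(t)=\ind{E_t=0,\ U_t\le\lambda+3\eps/4}$.
Then $\E[B(t)]\ge\lambda+3\eps/4-\eta_t\ge\lambda+\eps/2$.
The variables $A(t)-B(t)\in[-1,1]$ are thus independent with mean at most $-\eps/2$.
For each integer $r$ with $\tau_1<r\le T-\ell$, Lemma~\ref{lem:hoeffding} shows that the event
\begin{equation}\label{eq:walk}
\sum_{t=r}^{T-1}\big(A(t)-B(t)\big)\ge-\frac\eps4\,(T-r)
\end{equation}
has probability at most $e^{-\eps^2(T-r)/32}\le e^{-\eps^2\ell/32}\le\delta$.
By a union bound, it remains to show that on $\mathcal B\cap\cG$ at least one of these events occurs.

On $\mathcal B\cap\cG$, let $r$ be the smallest integer exceeding $\tau_1$ such that $Q(t)>0$ for all $t\in[r,T]$. Then $r\le T-\ell$.
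By minimality, either $Q(r-1)=0$ or $r\le\tau_1+1$.
In the first case, $Q(r)\le1\le\eps\ell/4\le\eps(T-r)/4$.
In the second case, $Q(r)\le r-1\le\tau_1\le\eps(T-r)/4$ by \eqref{eq:order}.

In every round $t\in[r,T]$ with $E_t=0$, Assumption~\ref{ass:slack} and Lemma~\ref{lem:gap} give $p_t=m_t-g_t\ge\lambda+3\eps/4$.
Hence $D(t)\ge B(t)$ throughout $[r,T]$, and
\[
0<Q(T)=Q(r)+\sum_{t=r}^{T-1}\big(A(t)-D(t)\big)\le\frac\eps4\,(T-r)+\sum_{t=r}^{T-1}\big(A(t)-B(t)\big).
\]
This implies \eqref{eq:walk}. \qed

\section{Auxiliary lemmas}

The first three lemmas are the published inequalities that we use without proof.

\begin{lemma}[{\citealp[Theorem~2]{hoeffding1963}}]\label{lem:hoeffding}
If $Z$ is a sum of $n$ independent random variables with values in $[-1,1]$, then $\P(Z\ge\E[Z]+na)\le e^{-na^2/2}$ for every $a>0$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem~1.1]{tropp2012}}]\label{lem:chernoff}
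Let $\mathbf S$ be a finite sum of independent symmetric $d\times d$ matrices $\Y_i$ with $\mathbf 0\preceq\Y_i\preceq\I$.
If $\E[\mathbf S]\succeq v\I$ with $v>0$, then $\P(\lambda_{\min}(\mathbf S)\le v/2)\le de^{-v/8}$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem~1 and Lemma~10]{aps2011}}]\label{lem:selfnorm}
Let $(\mathcal F_t)_{t\ge0}$ be a filtration.
Suppose that $\ph_t\in\R^d$ is $\mathcal F_{t-1}$-measurable with $\norm{\ph_t}_2\le1$, and that $\xi_t$ is $\mathcal F_t$-measurable with $\E[e^{z\xi_t}\mid\mathcal F_{t-1}]\le e^{z^2/8}$ for all real $z$.
Fix $\alpha>0$ and let $\W_t=\alpha\I+\sum_{i\le t}\ph_i\ph_i\tp$.
With probability at least $1-\delta$, for all $t\ge0$,
\[
\Big\lVert\sum_{i\le t}\xi_i\ph_i\Big\rVert_{\W_t^{-1}}^2\le\frac d4\log\Big(1+\frac{t}{\alpha d}\Big)+\frac12\log\frac1\delta.
\]
\end{lemma}

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, for all $t\ge0$ and all $(x,a)\in\cX\times[K]$,
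\[
\big|\mu(\langle\ph(x,a),\widehat\tht_t\rangle)-p(x,a)\big|\le\beta_t\norm{\ph(x,a)}_{\V_t^{-1}}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_{t-1}$ be the history up to and including the choice made in round $t$.
Given $\mathcal F_{t-1}$, the variable $\xi_t=D(t)-p_t$ is a centered Bernoulli variable, so Lemma~\ref{lem:selfnorm} applies. Take $\alpha=\kappa\lambda_0$.

Put $\mathbf h=\widehat\tht_t-\tht^*$.
Assumption~\ref{ass:kappa} gives $\nabla^2\cL_t\succeq\W_t/\kappa$ on the convex set $\Theta$, and optimality of $\widehat\tht_t$ gives $\langle\nabla\cL_t(\widehat\tht_t),\mathbf h\rangle\le0$. Therefore
\[
\kappa^{-1}\norm{\mathbf h}_{\W_t}^2\le\langle\nabla\cL_t(\widehat\tht_t)-\nabla\cL_t(\tht^*),\mathbf h\rangle\le\norm{\nabla\cL_t(\tht^*)}_{\W_t^{-1}}\norm{\mathbf h}_{\W_t}.
\]
Here $\nabla\cL_t(\tht^*)=\lambda_0\tht^*-\sum_{i\le t}\xi_i\ph_i$ and $\norm{\lambda_0\tht^*}_{\W_t^{-1}}\le S\sqrt{\lambda_0/\kappa}$.
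On the event of Lemma~\ref{lem:selfnorm}, it follows that $\norm{\mathbf h}_{\W_t}\le\beta_t$.
Since $\mu$ is $1$-Lipschitz and $\W_t\succeq\V_t$, the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\end{document}
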